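# How Many Draws Are Needed to Avoid Self Transitions in Gibbs Sampling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs sampling update of a discrete variable takes one draw from a conditional distribution, and this draw may equal the current value. The known modifications that make such self transitions as rare as possible need detailed knowledge of the conditional probabilities. I ask how close one can come to this minimum using only independent draws, when the update must leave every distribution exactly invariant. With at most $k$ draws, I find the smallest worst-case excess over the minimum exactly; it is asymptotic to $\sqrt{2/(\pi k)}$. With $k\ge 19$ draws on average, it lies between $1/(k+1)$ and $4/(k-18)$. The method giving this upper bound applies coupling from the past to the Boyer–Moore majority vote algorithm. If the probability of each value seen can also be evaluated, and there are infinitely many values, the smallest worst-case excess is $2^{-k+O(\sqrt k)}$. None of the upper bounds depends on the number of values. The methods are reversible, and on a finite state space, with the variable to update chosen at random, they never have higher asymptotic variance per update than Gibbs sampling.

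## 1 Introduction

To do Gibbs sampling, one needs only a way of drawing from the conditional distribution of each variable given the others. The probabilities themselves may be unknown. This happens when the "variable" is a block with a huge number of configurations, drawn by simulation or by rejection sampling.

Neal (2024) compares many ways of modifying a Gibbs sampling update so that it repeats the current value less often. These include the methods of Liu (1996), of Frigessi, Hwang, and Younes (1992), and of Suwa and Todo (2010), along with his own ZDNAM method. Those that minimize self transitions usually did best in his experiments. All of these methods use the conditional probabilities, however. The ones that reach the minimum also use global information, such as the largest probability, a sorted order, or a cumulative distribution function.

Here I ask how much of this improvement can be had from repeated draws alone. I will show that the minimum can be approached but not reached, and will find the rate of approach for three kinds of access to the conditional distribution. The main new method comes within $1/(4L)$ of the minimum using at most $16L+3$ draws on average, for any positive integer $L$ and any distribution on a countable set.

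## 2 Review of self transitions, and the cost of an update

Fix the variable being updated and the values of the other variables. Let $V$ be the set of possible values, which is finite or countable and has at least two elements. Let $p$ be the conditional distribution, and write $q_x=1-p_x$ and $p_*=\max_x p_x$.

A *method* is given the current value, $X_0$. It requests independent draws $X_1,\ldots,X_N$ from $p$, and then returns a new value, $Y$. It may use random numbers of its own, and may decide when to stop from what it has seen. All probabilities below are for $X_0\sim p$. The method is *valid* if, for every $p$, it stops with probability one and $Y\sim p$. Its *cost* is $\kappa(p)=E[N]$, and its *flows* are $F_{xy}=P(X_0=x,\,Y=y)$. Gibbs sampling (GS) sets $Y=X_1$, and has cost one.

For a valid method and any value $a$,

$$F_{aa}\;=\;2p_a-1+P(X_0\ne a,\ Y\ne a). \tag{1}$$

The self transition probability, $s(p)=P(Y=X_0)$, is therefore at least $(2p_*-1)_+$. ZDNAM and the shifted tower methods attain this when $p$ is known. I call

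$$e(p)\;=\;s(p)-(2p_*-1)_+$$

the *excess*, and $\sup_p e(p)$ the *worst-case excess*. I will prove the following, for positive integers $k$.

**(A)** Among valid methods that always have $N\le k$, the smallest worst-case excess is

$$\beta_k=4^{-T}\binom{2T}{T}\sim\sqrt{2/(\pi k)},\qquad\text{where } T=\lceil k/2\rceil .$$

**(B)** Among valid methods with $\kappa(p)\le k$ for all $p$, the infimum of the worst-case excess is at least $1/(k+1)$. For $k\ge19$ it is at most $4/(k-18)$. When $V$ has two elements, it equals $1/(k+1)$.

**(C)** Suppose the method is also told $p_x$ for each $x$ among $X_0,\ldots,X_N$, and that $V$ is infinite. Then the infimum in (B) is at least $2^{-k-1}$. For $k\ge9$ it is at most $2^{-k+3\sqrt k+5}$.

The lower bounds cover non-reversible methods, and the upper bounds are obtained with reversible ones.

These are problems about "Bernoulli factories", which simulate an event whose probability is a given function of the unknown probabilities of a coin or die (Keane and O'Brien 1994). Indeed, if $Y$ never equals $X_0$, then $I(X_0=a)+I(Y=a)$ is a coin with probability $2p_a$. Huber (2016) studies the cost of such doubling for a single coin, given a promised margin between $2p_a$ and one. Here no margin is promised, and all values must be handled at once.

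## 3 Efficiency improvement by pivot modification

The three main methods below have transition probabilities of a common form. Let $\mu$ be a distribution on $V\cup\{0\}$, where $0$ is an extra symbol. I say that an update is a *pivot modification* of GS if

$$F_{xy}\;=\;\mu_0\,p_xp_y+\mu_x\,p_y+\mu_y\,p_x\qquad\text{for all } x\ne y. \tag{2}$$

These flows are symmetric, so the update is reversible. A mixture of pivot modifications is again one. Subtracting the sum of (2) over $y\ne x$ from $p_x$ gives

$$F_{xx}\;=\;\mu_0\,p_x^2+(2p_x-1)\,\mu_x, \tag{3}$$

which must be non-negative.

Every pivot modification is antithetic. If $f$ is bounded and has mean zero under $p$, then

$$E[f(X_0)f(Y)]\;=\;-\sum_{x\in V}\mu_x\,f(x)^2\;\le\;0. \tag{4}$$

To see this, multiply the right side of (2) by $f(x)f(y)$ and sum over all pairs, including those with $x=y$. The result is zero. The true diagonal entry, (3), is smaller than the one used in this sum by exactly $\mu_x$, which gives (4). For GS the expectation in (4) is zero.

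Now suppose the whole state space is finite. Let $P_i$ be the GS transition matrix for variable $i$, and let $P_i^*$ use a pivot modification for each setting of the other variables. Let $P$ and $P^*$ be the averages over $i$, with $P$ irreducible. By (4), $P_i-P_i^*$ has only non-negative eigenvalues. Any function fixed by $P^*$ is then fixed by $P$, so $P^*$ is irreducible too. Theorem 12 of Neal and Rosenthal (2023) says that, for reversible $P_i$ and $P_i^*$ with these properties, $P^*$ has asymptotic variance no greater than that of $P$ for every function.

Two special cases have the minimum self transition probability. If $p_a\ge1/2$, we can take $\mu_a=1$, so that every other value moves to $a$. This is one of Neal's antithetic modifications, using the sets $\{a\}$ and $V\setminus\{a\}$. If $p_*<1/2$, we can make (3) vanish by taking

$$\mu_c\;=\;\mu_0\,p_c^2/(1-2p_c). \tag{5}$$

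Then $F_{xy}$ is proportional to $p_xp_y\,[(1-2p_x)^{-1}+(1-2p_y)^{-1}]$. This is the design of Brewer (1963) and Durbin (1967) for a survey sample of size two, generalized by Sampford (1967). Its superiority to sampling with replacement is known (Gabler 1981). Niazadeh, Paes Leme, and Schneider (2020) treat Sampford's design as a Bernoulli factory, but their input coins would have probabilities $2p_x$, which we lack.

A pivot modification can be simulated from a *pivot*, $C\sim\mu$, independent of $X_0$, and one draw, $X_1$. Let $x=X_0$.

1. If $C\notin\{0,x,X_1\}$, return $C$.
2. Otherwise, if $X_1\ne x$, return $X_1$.
3. Otherwise, with probability $\alpha_x=q_x^2\mu_x/[p_x^2(\mu_0+\mu_x)]$, draw until a value $Z\ne x$ appears, and return $Z$. With the remaining probability, return $x$.

The condition $\alpha_x\le1$ is the same as non-negativity of (3). The probability of moving from $x$ to $y\ne x$ is

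$$\mu_yq_y+p_y(\mu_0+\mu_x+\mu_y)+p_x(\mu_0+\mu_x)\,\alpha_x\,\frac{p_y}{q_x}\;=\;\mu_0p_y+\mu_y+\mu_x\frac{p_y}{p_x},$$

in agreement with (2).

Finding $Z$ takes at most two draws per update on average. It is needed at $x$ only when $X_0=X_1=x$ and $Y\ne x$. This has probability at most $\min(p_x^2,q_x)$, and the search then takes $1/q_x$ draws on average. The values with $p_x\le1/2$ contribute at most $\sum_x p_x=1$, and a value with $p_x>1/2$ contributes at most one.

## 4 Limits on methods that only draw values

No valid method using only draws has $e(p)=0$, unless $p$ is concentrated on one value. The reason is the one Keane and O'Brien gave for coins: a run is finite, so an event that has probability zero under $p$ has probability zero under every $p'$ with the same support. If $p_*\le1/2$ and $e(p)=0$, self transitions would be impossible even when $p'_*>1/2$. If $p_a>1/2$ and $e(p)=0$, then by (1) either $X_0$ or $Y$ would always equal $a$, even when $p'_a<1/2$. Both conclusions contradict (1).

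For the lower bound in (A), let $p$ give probabilities $\theta$ and $1-\theta$ to two values, $a$ and $b$. We can suppose that exactly $k$ draws are made. Let $G$ be the number of times $a$ occurs among $X_0,\ldots,X_k$, and let $W=I(X_0=a)+I(Y=a)-1$. Validity gives $E[W]=2\theta-1$ for every $\theta$. Since $G$ is complete and sufficient for $\theta$, we have $E[W\,|\,G]=2G/(k+1)-1$. At $\theta=1/2$, therefore,

$$e(p)=E|W|\;\ge\;E\Big|\frac{2G}{k+1}-1\Big|\;=\;\beta_k, \tag{6}$$

by the usual formula for the mean absolute deviation of a binomial variable.

For (B), I show that any valid method satisfies

$$E[f(X_0)f(Y)]\;\ge\;-\frac{\kappa(p)-1}{\kappa(p)+1} \tag{7}$$

whenever $\kappa(p)$ is finite and $f$ is bounded, with mean zero and variance one under $p$. This is an instance of the sequential Cramér–Rao inequality (Wolfowitz 1947). The following proof needs no regularity conditions.

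For small $\delta>0$, let $P_\delta$ be the distribution of a run when $p_x$ is replaced by $p_x(1+\delta f(x))$. By Wald's identity, the Kullback–Leibler divergence of $P_0$ from $P_\delta$ is

$$K_\delta=-E_0\sum_{i=0}^N\log(1+\delta f(X_i))=(\kappa+1)\,\delta^2/2+O(\delta^3).$$

Now let $W=f(X_0)+f(Y)$. Validity gives $E_0[W]=0$ and $E_\delta[W]=2\delta$. Since $K_\delta\to0$, Pinsker's inequality gives $E_\delta[W^2]\to E_0[W^2]$. For any fixed $t$, Jensen's inequality then gives

$$K_\delta\;\ge\;-\log E_\delta\big[\exp(-t\delta W)\big]\;=\;\delta^2\big(2t-t^2E_0[W^2]/2\big)+o(\delta^2).$$

Taking $t=(\kappa+1)/2$ and letting $\delta\to0$ shows that $E_0[W^2]\ge4/(\kappa+1)$, which is (7).

When $p$ is uniform on two values and $f=\pm1$, the left side of (7) is $2e(p)-1$. Hence $e(p)\ge1/(\kappa(p)+1)$, which is the lower bound in (B).

If $V=\{a,b\}$, a gambler's ruin rule attains this bound. Draw until the counts of $a$ and $b$, including $X_0$, are equal or differ by $k+1$. Change value in the first case, and stay in the second. With $\rho=q_x/p_x$, the probability of leaving $x$ is

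$$\frac{\rho+\cdots+\rho^k}{1+\rho+\cdots+\rho^k}.$$

This is the generalized Barker acceptance probability of Agrawal, Vats, Łatuszyński, and Roberts (2023). It is reversible, and is at least the GS probability, $\rho/(1+\rho)$. If $p_a\ge p_b$, then (1) gives $e(p)=2F_{bb}\le1/(k+1)$.

The final count of $a$ minus that of $b$ is $(k+1)[I(X_0=a)+I(Y=a)-1]$. Wald's identity therefore gives $\kappa(p)=k$ when $p_a\ne1/2$. The usual formula for the duration of a fair game gives the same when $p_a=1/2$.

## 5 The Batch Majority Vote (BMV) method

A valid update can be made by hiding the current value in a pool of fresh draws, pairing off the pool, and returning the partner of the current value. Pools of this sort are used in ordered overrelaxation (Neal 1998) and by Tjelmeland (2004). To pair unequal values, I adapt the majority vote algorithm of Boyer and Moore (1991), which cancels unequal items against each other using a stack of identical items.

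Let $T=\lceil k/2\rceil$. Put $X_0$ at a uniformly random position in a list of length $2T$, and fill the other positions with draws. Read the list two entries at a time, starting with an empty stack. The stack will hold copies of a single pair $(c,c)$, and I call $c$ its *colour*. An empty stack has colour $0$. On reading $(x,y)$:

1. If the colour is not $0$, $x$, or $y$, remove the top pair from the stack, and match its two entries with $x$ and $y$.
2. Otherwise, if $x\ne y$, match $x$ with $y$.
3. Otherwise, put the pair on the stack.

At the end, match the two entries of each pair left on the stack with each other. Return the value matched with $X_0$.

This is a pivot modification. The position of $X_0$ is independent of the list, so for $x\ne y$ the flow $F_{xy}$ is the expected number of matches between $x$ and $y$, divided by $2T$. If the colour has distribution $\mu$ before some step, the expected number of such matches made at that step is

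$$2p_xp_y(\mu_0+\mu_x+\mu_y)+2\mu_xp_yq_x+2\mu_yp_xq_y\;=\;2(\mu_0p_xp_y+\mu_xp_y+\mu_yp_x).$$

So (2) holds, with $\mu$ the average of the colour distributions over the $T$ steps.

Only the pairs left on the stack give self transitions. Hence $s(p)=E[H_T]/T$, where $H_t$ is the number of pairs on the stack after $t$ steps.

To bound this, let $\xi_1,\xi_2,\ldots$ be independent copies of $\text{Binomial}(2,1/2)-1$, and define $g_t(j)=E|j+\xi_1+\cdots+\xi_t|$. This function is even and convex, so it is non-decreasing for $j\ge0$. It also has Lipschitz constant one. I claim that, from any stack of height $j$, the next height, $H'$, satisfies

$$E[g_t(H')]\;\le\;g_{t+1}(j)+(2p_*-1)_+ . \tag{8}$$

If $j\ge1$ and the colour is $c$, then $H'$ is distributed as $j+\text{Binomial}(2,p_c)-1$. Coupling this monotonically with $j+\xi_1$ gives (8). If $j=0$, then $H'=1$ with probability $\sum_c p_c^2\le p_*$, and otherwise $H'=0$. Since $g_{t+1}(0)=[g_t(0)+g_t(1)]/2$, we again get (8).

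Applying (8) at each step gives $E[H_T]\le g_T(0)+T(2p_*-1)_+$. As $g_T(0)/T=\beta_k$, we have $e(p)\le\beta_k$ for every $p$. Together with (6), this proves (A).

## 6 The Coupled Majority Vote (CMV) method

BMV uses its whole pool even when a few draws would settle the result. To do better, I will cap the height of the stack, take the stack to be in equilibrium, and look into its past only until the returned value is determined.

Fix a cap $L\ge1$. The stack states form a tree, $\mathcal S$. Its root, $0$, is the empty stack, and for each $c\in V$ it has a branch $(c,1),\ldots,(c,L)$. I also write $(c,0)$ for the root. If $n_c$ is the number of entries of the pair $u$ that equal $c$, reading $u$ applies the map

$$\varphi_u(c,j)=\big(c,\ \min(L,\,j+n_c-1)\big)\ \text{ for } j\ge1,\qquad \varphi_u(0)=\begin{cases}(x,1)&\text{if }u=(x,x),\\ 0&\text{otherwise.}\end{cases}$$

Assume for now that $p_*<1$. When pairs are drawn from $p$, the stack moves outward along an edge of branch $c$ with probability $p_c^2$, and inward with probability $q_c^2$. By detailed balance, it has the invariant distribution

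$$\nu(c,j)=\nu(0)\,r_c^{\,j},\qquad\text{where } r_c=p_c^2/q_c^2 .$$

Let $\mu$ be the distribution of the colour under $\nu$, so that $\mu_c=\mu_0(r_c+\cdots+r_c^L)$.

For a stack state $\sigma$, a current value $x$, a draw $y$, and a value $z\ne x$, define the outcome

$$o(\sigma;x,y,z)=\begin{cases}c&\text{if }\sigma\text{ has colour }c\notin\{0,x,y\},\\ y&\text{otherwise, if }y\ne x,\\ x&\text{otherwise, if }\sigma=(x,L),\\ z&\text{otherwise.}\end{cases}$$

Let $Z$ be drawn from $p$ conditional on differing from $X_0$, and let $\sigma\sim\nu$ independently. Then $o(\sigma;X_0,X_1,Z)$ follows the three-step procedure of Section 3. Indeed, the probability that $\sigma$ has colour $0$ or $x$, but is not $(x,L)$, is $\mu_x/r_x=(\mu_0+\mu_x)\alpha_x$. So this is a pivot modification.

Its excess is at most $1/(4L)$. For $p_x\le1/2$, we have $r_x\le1$, and so

$$F_{xx}=p_x^2\,\nu(x,L)\le\mu_x/(4L).$$

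For $p_a>1/2$, we have $\mu_a\ge L\mu_0$, and (3) gives

$$F_{aa}=(2p_a-1)(\mu_0+\mu_a)+q_a^2\mu_0\;\le\;2p_a-1+\mu_a/(4L).$$

Summing over values gives

$$e(p)\le 1/(4L). \tag{9}$$

The excess can be much smaller than this. For Neal's example with probabilities $0.1$, $0.2$, $0.3$, and $0.4$, the self transition probabilities are as follows.

| GS | Liu | Frigessi *et al.* | CMV, $L=1$ | CMV, $L=2$ | CMV, $L=3$ |
|---|---|---|---|---|---|
| 0.300 | 0.107 | 0.063 | 0.053 | 0.018 | 0.007 |

When $p_*<1/2$, the distribution $\mu$ converges to (5) as $L\to\infty$.

It remains to produce the outcome without knowing $\nu$. Algorithm 1 does this by coupling from the past (Propp and Wilson 1996). Morina, Łatuszyński, Nayar, and Wendland (2022) used that technique to simulate rational functions of the probabilities of a finite die. The point here is to get a cost that is linear in $L$ and independent of $V$. For this it is essential to stop when the *outcome* is determined, since the stack itself can take of order $L^2$ steps to forget its starting state.

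> **Algorithm 1: A CMV update.**
>
> **Input:** A sampler for $p$, the current value $x$, and the cap $L$.
> **Output:** The new value.
>
> Draw $y$. Set $B_0=\mathcal S$. For $t=0,1,2,\ldots$:
>
> 1. If $y=x$ and $(x,L)\notin B_t$, and $z$ has not yet been found, draw until a value $z\ne x$ appears.
> 2. If $o(\sigma;x,y,z)$ is the same for all $\sigma\in B_t$, return this value.
> 3. Draw a pair $U_{t+1}$, and set $B_{t+1}=\varphi_{U_1}\circ\cdots\circ\varphi_{U_{t+1}}(\mathcal S)$.

If $y=x$ and $(x,L)\in B_t$, the test in step 2 succeeds only when $B_t=\{(x,L)\}$, so it can be done without $z$. The sets $B_t$ are decreasing, so $z$ is sought only when the returned value will differ from $x$. The bound of two draws from Section 3 therefore applies. Values not yet seen all behave alike, so each step is a finite computation even when $V$ is infinite.

Let $\tau$ be the number of pairs drawn. I show in the next section that

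$$E[\tau]\le 8L. \tag{10}$$

To see that the algorithm is exact, take $\sigma\sim\nu$ independently of everything else. The state $\varphi_{U_1}\circ\cdots\circ\varphi_{U_t}(\sigma)$ has distribution $\nu$, is independent of $(X_0,X_1,Z)$, and lies in $B_t$. When $\tau\le t$, the algorithm returns the outcome for this state. So the distribution of $(X_0,Y)$ is within $P(\tau>t)$ of the desired one, and this tends to zero. If $p_*=1$, the algorithm returns $x$ after at most $2L$ pairs, which is also correct.

The cost is thus at most $1+16L+2$. Taking $L=\lfloor(k-3)/16\rfloor\ge(k-18)/16$ in (9) gives the upper bound in (B).

## 7 The number of draws used by CMV

To prove (10), I compose the maps in the forward order. Let $A_0=\mathcal S$ and $A_{t+1}=\varphi_{U_{t+1}}(A_t)$. For each $t$, the sets $A_t$ and $B_t$ have the same distribution. For a fixed set $A$, let $d(A)$ be the probability that $o(\cdot\,;X_0,X_1,Z)$ is not constant on $A$. Then

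$$E[\tau]=\sum_{t\ge0}P(\tau>t)=\sum_{t\ge0}E[d(A_t)]. \tag{11}$$

The idea is that a pair which leaves the outcome in doubt tends also to shrink $A_t$, and $A_t$ can shrink only a limited number of times.

Each $\varphi_u$ takes the two ends of an edge of $\mathcal S$ either to the ends of an edge or to a single state. In the latter case, I say that the edge *collapses*. It follows that $A_t$ is always connected. It also follows that, for connected $A$, every edge of $\varphi_u(A)$ is the image of an edge of $A$, since $\mathcal S$ is a tree.

For connected $A$, let $h_c$ be the number of its edges on branch $c$. Let $\Phi(A)$ be the sum of the three largest $h_c$, or of both if $V$ has two elements. Let $\eta(A)$ be the probability that a random pair $u$ gives $\Phi(\varphi_u(A))<\Phi(A)$. I will show that $\Phi$ never increases, and that

$$d(A)\;\le\;\eta(A)/(1-p_*). \tag{12}$$

Suppose first that $A$ has edges on at least three branches. Then $A$ contains the root, and $\varphi_u(A)$ has at most $(h_c+n_c-1)_+$ edges on branch $c$. Take any three values, and let $J$ be the set of those for which this bound is positive. The three largest $h_c$ are each at least one, so $\sum_{c\in J}h_c\le\Phi(A)-(3-|J|)$. Since the $n_c$ sum to two,

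$$\sum_{c\in J}(h_c+n_c-1)\;\le\;\Phi(A)-(3-|J|)+2-|J|\;=\;\Phi(A)-1 .$$

So $\Phi$ decreases for every pair. Thus $\eta(A)=1$, and (12) holds.

Suppose next that $A$ has edges on at most two branches. Then $\Phi(A)$ is the total number of its edges. So $\Phi$ cannot increase, and it decreases whenever an edge collapses. If the outcome is not constant on $A$, it differs at the two ends of some edge of $A$, say $(c,j-1)$ and $(c,j)$. From the definition of $o$, this can happen in only three ways:

1. $j=L$ and $X_0=X_1=c$.
2. $j=1$, $X_0\ne X_1$, and neither equals $c$.
3. $j=1$, $X_0=X_1\ne c$, and $Z\ne c$.

In the first two cases, the pair $(X_0,X_1)$ collapses this edge. So these cases together have probability at most $\eta(A)$.

For the third case, let $R$ be the set of pairs $(x,z)$ with $x\ne z$ for which $A$ contains an edge from the root to some $(c,1)$ with $c\notin\{x,z\}$. Every pair in $R$ collapses an edge of $A$. The third case requires $X_0=X_1$ and $(X_0,Z)\in R$, so its probability is at most

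$$\sum_{(x,z)\in R}p_x^2\,\frac{p_z}{q_x}\;\le\;\frac{p_*}{1-p_*}\sum_{(x,z)\in R}p_xp_z\;\le\;\frac{p_*}{1-p_*}\,\eta(A).$$

Adding the two bounds gives (12).

Now $\sum_tE[\eta(A_t)]$ is the expected number of steps at which $\Phi$ decreases, which is at most $\Phi(\mathcal S)\le3L$. From (11) and (12),

$$E[\tau]\le 3L/(1-p_*). \tag{13}$$

A different argument is better when some value $a$ has $p_a>1/2$. Let $D_t$ be the greatest distance in the tree from a state in $A_t$ to $(a,L)$, so that $D_0\le2L$. A pair with $n_a=2$ moves every state other than $(a,L)$ one step closer to $(a,L)$, and leaves $(a,L)$ fixed. A pair with $n_a=1$ moves no state farther away. Any pair moves each state by at most one step.

Until it reaches zero, $D_t$ is therefore bounded above by a random walk that starts at $2L$ and has steps $1-n_a$. These steps are at least $-1$ and have mean $-(2p_a-1)$, so the walk reaches zero after $2L/(2p_a-1)$ steps on average. From then on $A_t$ is a single state, and $d(A_t)=0$. By (11),

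$$E[\tau]\le2L/(2p_*-1). \tag{14}$$

Using (13) when $p_*\le5/8$, and (14) otherwise, proves (10). This completes the proof of (B).

## 8 The Pilot Sample (PS) method

Suppose now that the probability of each value seen can be evaluated. Neal (2024, Section 4) implements Liu's method with this kind of access, but that method does not in general come close to the minimum. The obstacle to using (5) instead is a value with probability near or above one half that has not been noticed. A pilot sample will rarely miss such a value.

Given $k\ge9$, let $M=\lceil\sqrt k\,\rceil\ge3$ and $\ell=k-M-3$. Make $\ell$ pilot draws. If one of them is a value $a$ with $p_a\ge1/2$, take $\mu_a=1$. Otherwise, take $\mu_c=\mu_0w_c$, where

$$w_c=\begin{cases}p_c^2/(1-2p_c)&\text{if $c$ is in the pilot sample,}\\ p_c^2/\max(1-2p_c,\ 1/M)&\text{if not.}\end{cases}$$

In either case (3) is non-negative. We then use the three-step procedure of Section 3. The probability $\alpha_x$ is computable, since it depends only on $p_x$ and the pilot sample.

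The pivot can be found by rejection sampling. Choose $0$ with weight one, each pilot value $c$ with weight $w_c$, or a new draw with weight $M$. Accept a new draw, $c$, only if it is not a pilot value, and then with probability $w_c/(Mp_c)\le1$. Start again after a rejection. The result has distribution $\mu$, and the expected number of new draws is $M\mu_0\le M$. The total cost is at most $\ell+M+3=k$.

At most two values have probability greater than $1/2-1/(2M)$. If the pilot sample contains every such value, then either $\mu_a=1$ or (5) holds, and self transitions are minimized. Hence

$$e(p)\;\le\;2\Big(\frac12+\frac1{2M}\Big)^{\ell}\;\le\;2^{1-\ell}\exp(\sqrt k)\;\le\;2^{-k+3\sqrt k+5}.$$

For the lower bound in (C), take any valid method with cost at most $k$. Let $p$ be uniform on a set $S$ of $2m$ values, and fix $a\notin S$. For each subset $S'$ of $S$ with $m$ elements, let $p'$ give probability $1/2$ to $a$ and probability $1/(2m)$ to each value in $S'$.

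A run that sees only values in $S'$ has the same probability, and receives the same evaluations, under $p$ and $p'$. Under $p$, neither $X_0$ nor $Y$ can be $a$. Applying (1) to $p'$ therefore gives

$$e(p')\;\ge\;P_p(X_0,\ldots,X_N\text{ all lie in }S').$$

Now average over a uniformly random $S'$. If the run sees $D$ distinct values, the chance that all lie in $S'$ is

$$\prod_{i=0}^{D-1}\frac{m-i}{2m-i}\;\ge\;2^{-D}\Big(1-\frac{D^2}{2m}\Big)\;\ge\;2^{-D}-\frac1m .$$

(When $D>m$, the product is zero and the middle expression is negative.) Since $E[D]\le k+1$, Jensen's inequality shows that some $S'$ has $e(p')\ge2^{-k-1}-1/m$. Letting $m\to\infty$ completes the proof of (C).

## 9 Conclusions

Self transitions in Gibbs sampling can be brought arbitrarily close to their minimum without computing a single probability. The worst-case excess falls as $k^{-1/2}$ with a fixed batch of $k$ draws, and as $k^{-1}$ with $k$ draws on average. If the values seen can also be evaluated, it falls essentially as $2^{-k}$. These rates are optimal, the last when there are infinitely many values. All three are reached by pivot modifications, which keep the guarantee on asymptotic variance that Neal established for ZDNAM. As with ZDNAM, this guarantee is for random selection of the variable to update.

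These gains are per update, not per draw. By (7), a method that uses only draws, at cost $\kappa\ge1$, has a mean squared change in $f$ of at most $2\kappa/(\kappa+1)\le\kappa$ times that of GS. Extra draws are therefore likely to be worthwhile only when they are cheap compared with setting up the conditional sampler, or when they can be made in parallel, as in BMV. I have not tested the methods on applied problems.

The constant in (B) is exact for two values. For three or more, the bounds given here differ asymptotically by a factor of four, and I do not know whether the excess can be brought down to $(1+o(1))/k$.
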